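# A CENTRAL LIMIT THEOREM FOR CURVES SYNCHRONIZED BY REPEATED PAIRWISE TIME WARPING

Claude

*Autonomous unpublished manuscript*

A sample of $m=2^k$ curves can be synchronized without a template: align the curves in pairs, average each pair, and repeat until one curve is left. We derive the large sample theory of this tournament average. Each pair is aligned by exactly minimizing a least squares cost with a fixed, smooth, strongly convex penalty and a slope bound. The curves are i.i.d. with Lipschitz derivatives, and the corresponding norm has moments of all orders. No warping model, concentration or uniqueness condition is imposed. The average converges in sup-norm to a structural mean determined by the population and the pairwise rule. The rate is $m^{-1/2}$ and the limit law is Gaussian, uniformly over populations with given moment bounds. We also obtain convergence of the warping functions, a pointwise efficient version of the estimator and, for a nonzero limit law, simultaneous confidence bands. In contrast, there is such a class of populations on which the minimizer of the global alignment criterion has no uniformly consistent estimator.

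*Key words and phrases.* Confidence bands, curve registration, dynamic time warping, progressive alignment, structural average.

## 1. Introduction

In studies of growth, evoked potentials or speech, every subject contributes a curve, and corresponding events occur at different times in different subjects. The observations typically take the form

$$y_{ij}=f_i(t_{ij})+\varepsilon_{ij},\qquad j=1,\dots,n;\quad i=1,\dots,m,\tag{1}$$

with smooth functions $f_i$ on $[0,1]$. Averaging the $f_i$ at fixed times blurs their common pattern. Kneip and Gasser (1992) therefore used a structural average $m^{-1}\sum_i f_i(g_i(t))$, with warping functions $g_i$ that match landmarks. Wang and Gasser (1999) dispensed with landmarks by extending dynamic time warping (DTW) from two curves to a sample, through a global minimization problem. Their convergence argument for the resulting iteration needs a large penalty. Their limit theorem concerns the smoothing error and needs an invertibility condition.

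This leaves a basic question. How accurately does an average obtained by DTW estimate a population curve, if nothing is known about the way in which the subjects differ? Statistical theory for registration usually assumes a common template [Tang and Müller (2008)] or computes the time change from each curve separately [Liu and Müller (2004), Chakraborty and Panaretos (2021)]. For averages defined by minimization, uniqueness is typically assumed, as in the recent treatment of the elastic mean by Chabassier, Olivier, Josse and Scornet (2026). There is good reason for this. Fréchet means can converge more slowly than $m^{-1/2}$ [Eltzner and Huckemann (2019)], and they cannot be estimated uniformly near a population with several means [Hundrieser, Eltzner and Huckemann (2024)]. Proposition 3.1 shows that the global DTW problem has the second defect, however strong the penalty.

We answer the question for another procedure, which Wang and Gasser (1999, Section 4.6) suggested applying to four or eight curves to obtain a starting value. The curves are aligned and averaged in pairs, the averages are paired again, and so on. Pairwise averaging goes back to Kruskal and Liberman (1983), and the tournament to Gupta, Molfese, Tammana and Simos (1996). It needs only $m-1$ alignments, but has been criticized for its dependence on the order of the sample [Petitjean, Ketterlin and Gançarski (2011)]. We know of no published rate or limit law for it.

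Theorem 5.1 shows that the tournament average is $\sqrt m$-consistent and asymptotically Gaussian, uniformly in the population. The penalty must be fixed, smooth and strongly convex, and the slopes of the pairwise warps bounded away from zero (Assumption 1). The curves need only be i.i.d. and satisfy smoothness and moment bounds (Assumption 2). They may have different numbers of peaks, optimal alignments may be tied, and the penalty may be weak. The limit is a structural mean determined by the population and the pairwise rule; it need not be the global minimizer. For increasing curves with common end values and slopes bounded above and below, we show that it approaches the true shape as a quadratic penalty is relaxed.

The closest probabilistic results require some contraction from the outset. Sturm (2003) treats repeated averaging under nonpositive curvature. Wehr and Woo (2001) and Goldstein (2004) prove central limit theorems for scalar recursions with monotone averaging functions, and our final linearization resembles theirs. For repeated midpoints on a manifold, Degond, Frouvelle and Raoul (2014) obtain the Euclidean rate from starting laws close to a point mass. In our problem the pairwise average is discontinuous, and each curve undergoes $\log_2m$ successive warps, which might destroy its smoothness. The new tool is an inequality: every optimal alignment dissipates an amount of energy that dominates the squared size of the warp and the squared distance between the two curves. This forces every population to concentrate, and it preserves smoothness through any number of rounds.

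Section 2 proves this inequality. Section 3 defines the estimator and compares it with the global problem and with a model. Section 4 deals with smoothness, and Section 5 contains the statistical results.

## 2. Time warping of two curves

A curve is a $C^1$ map $y:[0,1]\to\mathbb R^d$. We write $\|y\|$ for its sup-norm, $\|y\|_1$ and $\|y\|_2$ for its $L^1$ and $L^2$ norms, and $[y]_\theta$ for its Hölder seminorm of order $\theta\le1$. A coordinate projection $\Pi$ selects the components used for alignment.

Let $\mathcal U$ be the set of $\kappa$-Lipschitz functions with $u(0)=u(1)=0$. An element $u$ matches time $t+u(t)$ of one curve with time $t-u(t)$ of the other. Define

$$D(y,z)^2=\min_{u\in\mathcal U}\int_0^1\Big[\,|\Pi y(t+u(t))-\Pi z(t-u(t))|^2+\phi(u'(t))\Big]dt.\tag{2}$$

ASSUMPTION 1. We have $0<\kappa<1$. The penalty $\phi\in C^2[-\kappa,\kappa]$ is even, with $\phi(0)=0$ and $\phi''>0$.

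The minimum is attained, since $\mathcal U$ is compact and the cost is lower semicontinuous. Fix any Borel choice of minimizer with $u_{z,y}=-u_{y,z}$. The structural average of the pair is

$$(y\oplus z)(t)=\tfrac12\big[y(t+u(t))+z(t-u(t))\big].\tag{3}$$

REMARK 2.1. Represent a real function $f$ by $(f,\ \alpha f/\|f\|,\ (1-\alpha)f'/\|f'\|)$, and let $\Pi$ keep the last two components. Take $\phi(v)=av^2$. Up to constant factors, (2) is then the criterion of Wang and Gasser (1999) for two curves, restricted to warps with bounded slope whose mean is the identity. The first component of (3) averages the original functions.

Define the energy of a curve, and the energy lost in averaging, by

$$\mathcal E(y)=|\Pi y(0)|^2+\|\Pi y'\|_2^2,\qquad \xi=\tfrac12[\mathcal E(y)+\mathcal E(z)]-\mathcal E(y\oplus z).$$

LEMMA 2.1. *Under Assumption 1, let $u$ be optimal for $(y,z)$, let $w=y\oplus z$, and let $L\ge1$ bound $\|y\|,\|z\|,\|y'\|,\|z'\|$. The following hold with $C=C(\kappa,\phi)$ and $C_L=C_L(\kappa,\phi)$.*

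(i) *We have $\|u\|\le CD(y,z)$ and*
$$D(y,z)\le\|\Pi(y-z)\|_2\le C(1+\|z'\|)D(y,z).$$
*For any curve $\tilde z$, $|D(y,z)-D(y,\tilde z)|\le C\|\Pi(z-\tilde z)\|_2$.*

(ii) *The derivative $u'$ is Lipschitz, and $\delta=[u']_1$ satisfies $\|u'\|\le\delta\le CL^2\min(1,\|y-z\|)$.*

(iii) *Both $D(w,y)$ and $D(w,z)$ are at most $2^{-1/2}D(y,z)$.*

(iv) $\delta^2+\|\Pi(y-z)\|^2\le C_L\,\xi$.

PROOF. Put
$$r=\Pi y(t+u)-\Pi z(t-u),\qquad F=\Pi y'(t+u),\qquad H=\Pi z'(t-u).$$

(i) The first bound follows from $\|u\|\le\|u'\|_2$ and $\phi(v)\ge cv^2$. The second follows by trying $u=0$. Substituting $t+u(t)$ for $t$ gives
$$\|\Pi(y-z)\|_2\le\sqrt2\,(\|r\|_2+2\|z'\|\|u\|),$$
which proves the third. For any fixed element of $\mathcal U$, replacing $z$ by $\tilde z$ changes $\|r\|_2$ by at most $(1-\kappa)^{-1/2}\|\Pi(z-\tilde z)\|_2$. This proves the last.

(ii) Let $\phi^*(p)=\max_{|v|\le\kappa}[pv-\phi(v)]$, with maximizer $V(p)=(\phi^*)'(p)$. The function $V$ is nondecreasing and Lipschitz, and vanishes only at zero. Choose a function $p$ with $p'=2r\cdot(F+H)$, and fix its constant of integration so that $\int V(p)=0$. Let $\tilde u\in\mathcal U$ have derivative $V(p)$.

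Differentiating the cost at $u$ in the direction $\tilde u-u$ and integrating by parts gives
$$\int(\phi'(u')-p)(\tilde u'-u')\ge0.$$
The definition of $V$ gives $(p-\phi'(\tilde u'))(\tilde u'-u')\ge0$ pointwise. Adding the two inequalities and using $\phi''>0$, we obtain $\tilde u=u$. Thus

$$u'=V(p),\qquad p'=2r\cdot(F+H),\qquad r'=F-H+u'(F+H).\tag{4}$$

In particular, $\delta\le CL\|r\|$. Moreover $\|r\|\le2L$, and $\|r\|\le\|y-z\|+2L\|u\|\le CL\|y-z\|$. By Rolle's theorem $u'(t_0)=0$ for some $t_0$, so $\|u'\|\le\delta$.

(iii) Put $s(t)=t-u(t)/2$ and $v(s(t))=u(t)/2$. Then $s+v=t$, $s-v=t-u$ and $v'(s)=u'/(2-u')$. Hence $v\in\mathcal U$, and
$$D(w,z)^2\le\int_0^1\Big[\frac{|r|^2}{4}+\phi\Big(\frac{u'}{2-u'}\Big)\Big]\Big(1-\frac{u'}2\Big)dt\le\int_0^1\Big[\frac38|r|^2+\frac12\phi(u')\Big]dt.$$
The last step uses convexity and $2-u'\ge1$. The bound for $D(w,y)$ follows by symmetry.

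(iv) The derivative of $w$ is a convex combination,

$$w'=\frac{1+u'}2\,y'(t+u)+\frac{1-u'}2\,z'(t-u).\tag{5}$$

A change of variables in $\mathcal E(y)$ and $\mathcal E(z)$ therefore gives

$$\xi=\frac14|r(0)|^2+\frac14\int_0^1(1-u'^2)\,|F-H|^2\,dt.\tag{6}$$

Let $M=\max_t(|r|+|p|)$ and $I=\int|F-H|$. Gronwall's inequality applied to (4) yields
$$M\le C_L(|r(0)|+|p(0)|+I).$$
To control $p(0)$, observe that (4) also implies
$$\frac d{dt}\big[|r|^2-\phi^*(p)\big]=2r\cdot(F-H).$$
Integrate from $0$ to $t_0$, where $p(t_0)=0$. This gives $\phi^*(p(0))\le|r(0)|^2+2MI$. We have $|p|\le8L^2$, and $p^2\le C_L\phi^*(p)$ on that range. Consequently
$$M\le C_L\big(|r(0)|+I+\sqrt{MI}\big).$$
It follows that $M\le C_L(|r(0)|+I)\le C_L\sqrt\xi$, by (6). Both $\delta$ and $\|\Pi(y-z)\|\le\|r\|+2L\|u\|$ are at most $C_LM$. $\square$

## 3. Synchronizing a sample

**3.1. The tournament.** Place the curves $Y_1,\dots,Y_m$, $m=2^k$, at the leaves of a complete binary tree. The leaves have level $0$. A node $v$ with children $v_+$ and $v_-$ carries the curve $X_v=X_{v_+}\oplus X_{v_-}$. We denote the quantities of Section 2 for this match by $u_v,r_v,\delta_v,\xi_v$. The estimator is the curve $X_k$ at the root.

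It is useful to follow a time point from the root to a leaf. Signs $e_0,\dots,e_{k-1}$ determine a path $v_0,\dots,v_k$ starting at the root. Put
$$t_0=t,\qquad t_{j+1}=t_j+e_ju_{v_j}(t_j),\qquad \beta_j=u_{v_j}'(t_j).$$
If the path ends at leaf $i$, the warping function of $Y_i$ is $g_i(t)=t_k$.

Hold the sample fixed, and let $Q$ be the law of independent fair signs. Under $Q$, the sequences $t_j$ and $X_{v_j}(t_j)$ are martingales. Hence $X_k$ is a structural average:

$$X_k=\frac1m\sum_{i=1}^mY_i\circ g_i,\qquad \frac1m\sum_{i=1}^mg_i(t)=t.\tag{7}$$

Similarly, for every stopping time $T\le k$,

$$E_Q\sum_{j<T}\xi_{v_j}=E_Q\,\mathcal E(X_{v_T})-\mathcal E(X_k).\tag{8}$$

Let $Q_t$, with expectation $E_t$, be the law under which $e_j=\pm1$ with conditional probabilities $(1\pm\beta_j)/2$. By (5), $X_{v_j}'(t_j)$ is a $Q_t$-martingale. On the first $j$ signs, the density of $Q_t$ with respect to $Q$ is

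$$W_j=\prod_{i<j}(1+e_i\beta_i)=\frac{dt_j}{dt}.\tag{9}$$

**3.2. Comparison with the global problem.** In the rest of this section, $d=1$ and $\Pi$ is the identity. For a population $P$, the global problem is to minimize over $\eta\in L^2$ the criterion
$$\mathcal F_P(\eta)=E\min_{u\in\mathcal U}\int_0^1\big[(Y(t+u(t))-\eta(t))^2+\phi(u'(t))\big]dt.$$

PROPOSITION 3.1. *Under Assumption 1, there is a family of populations, supported on four fixed curves with Lipschitz derivatives, such that each $\mathcal F_P$ has a unique minimizer $\eta_P$, and*
$$\sup_PE\|\hat\eta-\eta_P\|\ge1/3$$
*for every $m$ and every estimator $\hat\eta$ based on $m$ independent curves.*

PROOF. Let $\psi(t)=\sin(2\pi Nt)$ with an integer $N\ge8(1+\phi(\kappa))/\kappa$. Let $P_0$ give mass $1/2$ to each of $\pm\psi$. For given warps $g_\pm=t+u_\pm$, the best template is $\eta=(\psi\circ g_+-\psi\circ g_-)/2$. Since $g_\pm'\le2$, its cost is at least $1/4-\|\eta\|_2^2$.

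The choice $u_+=0$, $u_-=\min\{\kappa t,\,1/(2N),\,\kappa(1-t)\}$ aligns the two curves exactly outside a set of length $1/(\kappa N)$. Its cost is at most $1/8$. An optimal pair exists by compactness, and its template $\eta$ therefore has $\|\eta\|>1/3$. The argument for (4) shows that the optimal $u_\pm'$ are Lipschitz, so $\eta'$ is Lipschitz. By symmetry $-\eta$ is also optimal.

We now use the perturbation of Hundrieser, Eltzner and Huckemann (2024). The population $(1-\epsilon)P_0+\epsilon\delta_{\pm\eta}$ has the unique minimizer $\pm\eta$, because the added term vanishes only there. With probability $(1-\epsilon)^m$ the whole sample is drawn from $P_0$. The two risks thus add up to at least $2(1-\epsilon)^m\|\eta\|$. Let $\epsilon\to0$. $\square$

The proof also shows that a strictly convex penalty does not make the global solution unique, even for two curves; compare Remark 3.1 of Wang and Gasser (1999).

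**3.3. Relation to the nonlinear shift model.** Suppose that $Y_i=\psi\circ h_i$, where $\psi$ and the $h_i$ are increasing bijections of $[0,1]$. The exact structural average of the sample is $\psi_m=(m^{-1}\sum_iY_i^{-1})^{-1}$. For i.i.d. warps with $Eh_i^{-1}(t)=t$, it converges to $\psi$. The next result shows that the errors caused by the penalty do not accumulate over the rounds.

PROPOSITION 3.2. *In this model suppose that $0<c_0\le Y_i'\le c_1$, that $(c_1-c_0)/(c_1+c_0)<\kappa<1$ and that $\phi(v)=av^2$. Then, for every $k$ and every $a>0$,*
$$\|X_k-\psi_m\|_1\le\frac1m\sum_{i=1}^m\|Y_i-X_k\circ g_i^{-1}\|_1\le C(c_0,c_1)\sqrt a.$$

PROOF. The $L^1$ distance between increasing bijections of $[0,1]$ equals that between their inverses. The first inequality therefore follows from (7).

By (5), all nodes have slopes in $[c_0,c_1]$. Consider one match, and note that $r(0)=r(1)=0$. At a maximum point of $p$, (4) forces $r=0$ and $r'\le0$. Hence $u'\le(H-F)/(F+H)$ there. Treating the minimum in the same way gives $\|u'\|\le(c_1-c_0)/(c_1+c_0)$.

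The slope constraint is thus inactive, and $au''=r(F+H)$. An integration by parts yields
$$\int\frac{(F-H)^2}{F+H}=\int\frac{r'^2}{F+H}+\int(F+H)\Big(u'^2+\frac{2r^2}{a}\Big).$$
By (6), $\|u'\|_2^2\le C\xi$ and $\|r\|_2^2\le Ca\xi$.

Under $Q_t$, the increments of $X_{v_j}(t_j)$ have conditional mean $\beta_jr_{v_j}(t_j)/2$ and conditional variance at most $r_{v_j}(t_j)^2/4$. Integrating over $t$ and using (9), the middle expression in the proposition equals
$$\int_0^1E_t|X_{v_k}(t_k)-X_k(t)|\,dt\le\frac12E_Q\sum_{j<k}\|u_{v_j}'r_{v_j}\|_1+\frac12\Big(E_Q\sum_{j<k}\|r_{v_j}\|_2^2\Big)^{1/2}.$$
By (8), this is at most $C\sqrt a$. $\square$

## 4. Smoothness of the intermediate averages

We return to general $d$ and $\Pi$.

ASSUMPTION 2. The curves $Y_1,Y_2,\dots$ are i.i.d. with law $P$. The variables
$$B_i=1+\|Y_i\|+\|Y_i'\|+[Y_i']_1$$
satisfy $EB_i^q\le b_q<\infty$ for every $q\ge1$.

Assumptions 1 and 2 are in force from now on. Let $\mathcal P$ be the class of all such laws for given $(b_q)$. Positive constants $c,C,C_q$ may change from line to line. They depend only on $\kappa,\phi,d,(b_q)$ and any displayed index. For a random variable $Z$, write $\langle Z\rangle_q=(E|Z|^q)^{1/q}$.

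Put $\lambda=(1+\kappa)/2$. Let $L_v=B_i$ at leaf $i$, and at other nodes let
$$L_v=\lambda\max(L_{v_+},L_{v_-})+(1-\lambda)\min(L_{v_+},L_{v_-}).$$
By (3) and (5), $L_v$ bounds $\|X_v\|$ and $\|X_v'\|$. Also $L_{v_\pm}\le2L_v$.

LEMMA 4.1. *There is a constant $\Lambda$ such that, for a node $v$ of level $k$ and all $q\ge1$,*
$$\langle L_v\rangle_q\le C_q,\qquad \Pr(L_v>\Lambda)\le C_q2^{-qk}.$$

PROOF. Let $Z$ be a function of independent variables, and obtain $Z_i$ by resampling the $i$th variable. Theorem 2 of Boucheron, Bousquet, Lugosi and Massart (2005) implies, for $q\ge2$,
$$\langle(Z-EZ)_+\rangle_q\le C_q\Big\langle\Big(\sum_i(Z-Z_i)_+^2\Big)^{1/2}\Big\rangle_q .$$
Now $Z=L_v$ is the maximum of $\sum_i\omega_iB_i$ over a fixed set of probability vectors with entries at most $\lambda^k$. Using a maximizing vector, we find
$$\sum_i(Z-Z_i)_+^2\le\sum_i\omega_i^2B_i^2\le\lambda^k\max_iB_i^2.$$
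All moments of $B_i$ are finite, so $\langle\max_iB_i\rangle_q\le C_q\lambda^{-k/4}$. Hence
$$\langle(L_v-EL_v)_+\rangle_q\le C_q\lambda^{k/4}.$$

From level $k$ to level $k+1$, the mean increases by $\frac\kappa2E|L_v-\tilde L_v|\le C\lambda^{k/4}$, where $\tilde L_v$ is an independent copy. The means are therefore bounded by a constant $\Lambda-1$. Markov's inequality with a sufficiently high moment completes the proof. $\square$

Call $v$ *good* if $L_v\le\Lambda$, and *bad* otherwise. At a good node, Lemma 2.1(iv) holds with a fixed constant.

LEMMA 4.2. *There is a constant $\theta\in(0,1/4]$ such that $\langle[X_k']_\theta\rangle_q\le C_q$ for all $k$ and $q$.*

The change of measure in the proof adapts the passage from a Carleson condition to an $A_\infty$ weight [Fefferman, Kenig and Pipher (1991)]. Here the Carleson condition comes from Lemma 2.1(iv).

PROOF. *Step 1: a crude bound.* By (5) and Lemma 2.1(ii),
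$$[w']_1\le2\max([y']_1,[z']_1)+CL^3.$$
For all descendants of a node $v$ of level $l$, we may take $L=2^lL_v$. Induction gives

$$[X_v']_1\le C16^lL_v^3.\tag{10}$$

Together with Lemma 4.1, this handles the event that the root is bad. In Steps 2 and 3 we fix a sample whose root is good.

*Step 2: the accumulated warping.* Let $S$ be the first $j$ for which $v_j$ is bad or is a leaf. Put $\delta_j=\delta_{v_j}$ and
$$A_j=\sum_{i<j\wedge S}\delta_i^2.$$
Every node $v_j$ with $j\le S$ has $L_{v_j}\le2\Lambda$. By Lemma 2.1(iv) and (8), there is a constant $K$ with $E_QA_k\le K$ and $\delta_j^2\le K$ for $j<S$.

Under $Q$, the conditional mean of $(1+e_j\beta_j)^{-1}$ is $(1-\beta_j^2)^{-1}\le\exp(C\delta_j^2)$. Hence $E_Q[W_S^{-1}e^{-CA_k}]\le1$. The inequalities of Markov and Cauchy–Schwarz give
$$\tfrac14\le Q(A_k\le2K)^2\le Q_t(A_k\le2K)\,e^{2CK}.$$
Thus $Q_t(A_k\le2K)\ge c$, and the same bound holds from every starting node and time.

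Restart the sum whenever its increment since the last restart exceeds $2K$. That increment is then at most $3K$. It follows that $Q_t(A_k>3Kj)\le(1-c)^j$ for every $j$, and so

$$Q_t(A_k>x)\le Ce^{-cx},\qquad x\ge0.\tag{11}$$

*Step 3: comparing two times.* Fix $s,t\in[0,1]$, $x\ge0$ and an integer $0\le l\le k$. Let $T$ be the first $j$ such that $v_j$ is bad, or $A_j>x$, or $j=k-l$. Then $T\le S$ and $A_T\le x+K$.

Follow $s$ and $t$ with the same signs, and put $h_j=|t_j-s_j|$. We have $h_{j+1}=h_j(1+e_j\tilde\beta_j)$, where $\tilde\beta_j$ is a difference quotient of $u_{v_j}$ and $|\tilde\beta_j|\le\delta_j$. The conditional $Q_t$-mean of $h_{j+1}^2$ is thus at most $(1+3\delta_j^2)h_j^2$. Therefore
$$e^{-4A_j}\Big(h_j^2+\sum_{i<j}\delta_i^2h_i^2\Big)$$
is a $Q_t$-supermartingale up to time $T$, and

$$E_t\Big(h_T^2+\sum_{j<T}\delta_j^2h_j^2\Big)\le Ce^{4x}|t-s|^2.\tag{12}$$

The conditional laws of $e_j$ under $Q_t$ and $Q_s$ have Kullback–Leibler divergence at most $\delta_j^2h_j^2/(1-\kappa^2)$. By the chain rule, (12) and Pinsker's inequality, the two laws of the path stopped at $T$ differ by at most $Ce^{2x}|t-s|$ in total variation. Optional stopping of the derivative martingales now gives
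$$|X_k'(t)-X_k'(s)|\le E_t|X_{v_T}'(t_T)-X_{v_T}'(s_T)|+Ce^{2x}|t-s|.$$

The integrand is at most $4\Lambda$, and there are three cases.

- If $v_T$ is a good node of level $l$, we use (10) and (12).
- If $A_T>x$, we use (11).
- Otherwise $v_T$ is a bad node of level at least $l$.

For the last case, let $\chi_i$ be the proportion of bad nodes at level $i$, and put $\Xi=\sum_{i\le k}2^i\chi_i$. This case has $Q$-probability at most $2^{-l}\Xi$. Since $W_j^2e^{-A_j}$ is a $Q$-supermartingale up to $T$, we have $E_QW_T^2\le Ce^x$. Its $Q_t$-probability is therefore at most $C(e^x2^{-l}\Xi)^{1/2}$. Altogether,
$$|X_k'(t)-X_k'(s)|\le C\big[16^le^{2x}|t-s|+e^{-cx}+(e^x2^{-l}\Xi)^{1/2}\big].$$
By (10), this also holds for $l>k$.

Choose $l$ with $64^{-l-1}<|t-s|\le64^{-l}$, and take $e^x=2^{l/2}$. We obtain $[X_k']_\theta\le C(1+\Xi^{1/2})$ for a constant $\theta\in(0,1/4]$. Finally, Minkowski's inequality and Lemma 4.1 give $\langle\Xi\rangle_q\le C_q$. $\square$

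## 5. Statistical analysis

Two further statistics are needed. Fix a power $J$ of two, and consider the round of the tournament that consists of $J$ matches. For a chosen component, let $\Delta_{(1)}\le\dots\le\Delta_{(J)}$ be the ordered sup-distances between the two contestants of these matches, before they are aligned. Also let $\bar X_k$ be the mean of the tournament averages over all orderings of the sample.

THEOREM 5.1. *Let Assumptions 1 and 2 hold, and let $m=2^k$. For every $P\in\mathcal P$ there are a nonrandom function $\mu=\mu(P)$ and a centered Gaussian element $\mathbb G$ of $C([0,1],\mathbb R^d)$ with the following properties.*

(i) *For all $k$,*
$$E\|X_k-\mu\|^2\le\frac Cm,\qquad \|EX_k-\mu\|\le Cm^{-1/2-c}.$$

(ii) *The law of $\sqrt m\,(X_k-\mu)$ converges to that of $\mathbb G$ in the bounded Lipschitz metric, uniformly over $\mathcal P$.*

(iii) *For each $i$, the warping function $g_i$ converges uniformly, almost surely, to an increasing bi-Lipschitz bijection $G_i$ of $[0,1]$. Moreover $\|g_i-G_i\|=O_p(m^{-1/2})$ and*
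$$EG_i(t)=t,\qquad \mu(t)=EY_i(G_i(t)).$$

*In the next two statements, all functions are restricted to one component.*

(iv) *If $\mathbb G$ is not identically zero, then for $1\le j\le J$,*
$$\Pr\Big(\|X_k-\mu\|\le\frac{\Delta_{(j)}}{2\sqrt J}\Big)\to\frac j{J+1}.$$

(v) *For each $t$ there is a centered $\zeta\in L^2(P)$ such that*
$$\sqrt m\,(\bar X_k(t)-\mu(t))-\frac1{\sqrt m}\sum_{i=1}^m\zeta(Y_i)\to0\quad\text{in mean square}.$$
*For bounded centered $h$ and $dP_s=(1+sh)\,dP$, the derivative of $\mu(P_s)(t)$ at $s=0$ is $E[\zeta(Y_1)h(Y_1)]$. Thus $\bar X_k(t)$ is asymptotically efficient in the nonparametric model.*

REMARK 5.1. The rate cannot be improved, because $\mu(0)=EY_1(0)$ is an ordinary mean. The band in (iv) needs no resampling and no further alignments. For example, $J=32$ and $j=31$ give asymptotic coverage $31/33$.

REMARK 5.2. Part (v) measures the cost of an arbitrary ordering. Tournaments run on $R$ independent random orderings are conditionally i.i.d. with mean $\bar X_k$. By (v) and (18) below, $m$ times the mean squared error of their average at $t$ tends to
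$$E\zeta^2+\frac{\operatorname{Var}\mathbb G(t)-E\zeta^2}{R}.$$

PROOF OF THE THEOREM. We first show that $\oplus$ differs from the arithmetic mean by a term of higher order. We then control rare distant curves and use the energy to obtain geometric decay. The limit statements follow by linearization.

Let $y,z$ be the independent children of a node $v$ of level $k+1$, and put
$$\mu_k=EX_k,\qquad \sigma_k^2=E\|X_k-\mu_k\|_2^2,\qquad R_k=y\oplus z-\tfrac12(y+z).$$
Let $\rho_k=D(y,\mu_k)$ and $\tilde\rho_k=D(z,\mu_k)$. Since $\|\mu_k'\|\le C$, Lemma 2.1(i) gives
$$\rho_k\le\|\Pi(y-\mu_k)\|_2\le C\rho_k,\qquad \|u\|\le C(\rho_k+\tilde\rho_k).$$

*Step 1: the remainder.* We have
$$R_k(t)=\frac12\int_0^{u(t)}[y'(t+s)-z'(t-s)]\,ds.$$
The variable $N=L_v+[y']_\theta+[z']_\theta$ has bounded moments of all orders, by Lemmas 4.1 and 4.2. Taylor's formula on an interval of length $h\le1$ gives
$$\|y'-z'\|\le C(Nh^\theta+h^{-3/2}\|y-z\|_2).$$
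Put $\vartheta=\theta/(\theta+3/2)$. If $\|y-z\|_2\le1$, choose $h=\|y-z\|_2^{1/(\theta+3/2)}$; otherwise use $\|y'-z'\|\le4L_v$. Since also $\|u\|\le C\min(1,\|y-z\|_2)$, we obtain

$$\|R_k\|\le CN(\rho_k+\tilde\rho_k)\min(1,\|y-z\|_2^\vartheta).\tag{13}$$

In particular, $\|\mu_{k+1}-\mu_k\|\le E\|R_k\|\le C\langle\rho_k\rangle_2$.

*Step 2: distant curves.* Choose $2^{-1/2}<\gamma_0<\gamma<1$ with $\gamma^{1+\vartheta}<2^{-1/2}$. Then choose $q\ge4$ with $2^{1/q-1/2}<\gamma_0$, and put $\tau_k=\langle\rho_k\rangle_q$. Lemma 2.1(i) and (iii) give
$$D(y\oplus z,\mu_k)\le2^{-1/2}D(y,z)+C\tilde\rho_k\le2^{-1/2}\rho_k+C\tilde\rho_k.$$
The roles of $y$ and $z$ can be exchanged, so
$$D(y\oplus z,\mu_{k+1})\le2^{-1/2}\max(\rho_k,\tilde\rho_k)+C\min(\rho_k,\tilde\rho_k)+C\langle\rho_k\rangle_2.$$

The $q$-norm of the maximum is at most $2^{1/q}\tau_k$. The minimum is at most $(\rho_k\tilde\rho_k)^{1/2}$, whose $q$-norm equals $\langle\rho_k\rangle_{q/2}$ by independence. By interpolation, $\langle\rho_k\rangle_{q/2}\le\epsilon\tau_k+C_\epsilon\langle\rho_k\rangle_2$ for every $\epsilon>0$. Therefore

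$$\tau_{k+1}\le\gamma_0\tau_k+C_1\langle\rho_k\rangle_2\le\gamma_0\tau_k+C_1\sigma_k.\tag{14}$$

Apply Hölder's inequality to (13), with exponents $8,4,8$ and using $\vartheta\le1/4$. After enlarging $C_1$, we get

$$\langle\|R_k\|\rangle_2\le C_1\tau_k\min(1,\sigma_k^\vartheta),\qquad \sigma_{k+1}\le2^{-1/2}\sigma_k+\langle\|R_k\|\rangle_2.\tag{15}$$

*Step 3: geometric decay.* By Lemma 2.1(iv),
$$2E\rho_k^2\le E\|\Pi(y-z)\|_2^2\le C\big[E\mathcal E(X_k)-E\mathcal E(X_{k+1})\big]+CE[L_v^2;\,v\text{ bad}].$$
The first terms telescope, and the second are summable by Lemma 4.1. Thus $\sum_kE\rho_k^2\le C$. The first inequality of (14) then gives $\sum_k\tau_k^2\le C$, and (15) gives $\sum_k\sigma_k^2\le C$.

Put $\epsilon=(\gamma-2^{-1/2})/C_1$ and $Z_k=\sigma_k+\epsilon\tau_k$. By (14) and (15), we always have $Z_{k+1}\le CZ_k$. Moreover,
$$Z_{k+1}\le\gamma Z_k\quad\text{whenever}\quad C_1\sigma_k^\vartheta\le\epsilon(\gamma-\gamma_0).$$
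Since $\sum_k\sigma_k^2\le C$, this condition fails for at most a constant number of levels, whatever $P\in\mathcal P$ may be. Hence $Z_k\le C\gamma^k$ and $\langle\|R_k\|\rangle_2\le C\gamma^{(1+\vartheta)k}$.

Both $\|R_k\|$ and $\|R_k'\|$ are at most $3L_v$. Thus $\|R_k\|+[R_k]_\nu\le CL_v^\nu\|R_k\|^{1-\nu}$ for $0<\nu<1$. For a sufficiently small constant $\nu$, Hölder's inequality and the choice of $\gamma$ yield

$$\big\langle\|R_k\|+[R_k]_\nu\big\rangle_2\le C2^{-k(1/2+c)}.\tag{16}$$

Consequently $\mu=\mu_0+\sum_kER_k$ exists, and the bias bound in (i) holds.

*Step 4: linearization, and proofs of* (i), (ii) *and* (iv). For i.i.d. random functions $U_j$ on $[0,1]$,

$$\Big\langle\Big\|M^{-1/2}\sum_{j\le M}(U_j-EU_j)\Big\|\Big\rangle_2\le C_\nu\big\langle\|U_1\|+[U_1]_\nu\big\rangle_2.\tag{17}$$

These sums also obey the central limit theorem in $C([0,1],\mathbb R^d)$, uniformly over laws for which $\|U_1\|+[U_1]_\nu$ has a bounded fourth moment. Both facts follow from van der Vaart and Wellner (1996), Theorems 2.14.1 and 2.8.3, because the evaluation maps have covering numbers $O(\epsilon^{-1/\nu})$ relative to this envelope.

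For $l\le k$, put
$$S_{k,l}=2^{l-k/2}\sum_{v\text{ of level }l}(X_v-\mu_l).$$
Writing $R_v$ for the remainder at node $v$, we have
$$\sqrt m\,(X_k-\mu_k)=S_{k,l}+\sum_{i=l}^{k-1}2^{i+1-k/2}\sum_{v\text{ of level }i+1}(R_v-ER_v).$$
Remainders at the same level are i.i.d. By (16) and (17), the root mean square of the sup-norm of the $i$th term is at most $C2^{-ci}$. Including the bias, we obtain

$$\big\langle\|\sqrt m\,(X_k-\mu)-S_{k,l}\|\big\rangle_2\le C2^{-cl},\qquad 0\le l\le k.\tag{18}$$

Taking $l=0$ and applying (17) proves (i).

For fixed $l$, $S_{k,l}$ converges in law to a centered Gaussian element $\mathbb G_l$, uniformly over $\mathcal P$. By (18), the laws of $\mathbb G_l$ and $\mathbb G_{l'}$ are within $C2^{-c\min(l,l')}$ in the bounded Lipschitz metric. They therefore have a limit $\mathbb G$, which is again centered Gaussian. Letting first $k$ and then $l$ tend to infinity in (18) proves (ii).

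For (iv), take $l$ with $2^{k-l}=2J$. By (ii), the $2J$ functions $2^{l/2}(X_v-\mu)$ at this level converge jointly to independent copies of $\mathbb G$. Their normalized sum and their $J$ normalized pair differences are orthonormal linear combinations. By (18), $\sqrt m\,\|X_k-\mu\|$ and the $J$ unordered distances multiplied by $\sqrt m/(2\sqrt J)$ converge jointly to $J+1$ independent copies of $\|\mathbb G\|$. The norm of a nonzero centered Gaussian element of $C[0,1]$ has no atoms [Tsirelson (1975)]. The rank of the first copy is thus uniform, which proves (iv).

*Step 5: proof of* (iii). Let $u_j$ be the alignment at the ancestor of leaf $i$ of level $j+1$. By Lemma 2.1(ii), Lemma 4.1 and (i),
$$E\|u_j'\|\le C2^{-j/2}.$$
In each round $g_i$ is composed on the right with $t\pm u_j(t)$. Its slopes therefore stay between $\prod_j(1-\|u_j'\|)$ and $\Gamma=\prod_j(1+\|u_j'\|)$. Almost surely, both products are positive and finite. Hence the limit $G_i$ exists and
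$$\|g_i-G_i\|\le\Gamma\sum_{j\ge k}\|u_j\|=O_p(2^{-k/2}).$$

Because $u_{z,y}=-u_{y,z}$, the construction commutes with the automorphisms of the tree. The pairs $(Y_i,g_i)$, $i\le m$, thus have the same law. Take expectations in (7) and apply dominated convergence.

*Step 6: proof of* (v). Put
$$\zeta_l(y)=2^l\big(E[X_l(t)\mid Y_1=y]-\mu_l(t)\big).$$
Project onto sums of centered functions of single observations. By the symmetry just noted, the projections of $\sqrt m\,(X_k-\mu)(t)$ and $S_{k,l}(t)$ are $m^{-1/2}\sum_i\zeta_k(Y_i)$ and $m^{-1/2}\sum_i\zeta_l(Y_i)$. Thus (18) implies

$$\langle\zeta_k(Y_1)-\zeta_l(Y_1)\rangle_2\le C2^{-cl},\tag{19}$$

and $\zeta_l$ converges to some $\zeta$ in $L^2(P)$.

Averaging over orderings preserves the bound (18). It turns $S_{k,l}(t)$ into a centered, normalized $U$-statistic of degree $2^l$. For fixed $l$, this differs from $m^{-1/2}\sum_i\zeta_l(Y_i)$ by a term tending to zero in mean square [van der Vaart (1998), Section 12.1]. Letting $l\to\infty$ proves the expansion.

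For $|s|\sup|h|\le1/2$, the laws $P_s$ satisfy Assumption 2 with constants $2b_q$. The function $s\mapsto\mu_l(P_s)(t)$ is a polynomial with derivative
$$E_{P_s}\Big[\zeta_{l,s}\,\frac h{1+sh}\Big],$$
where $\zeta_{l,s}$ is $\zeta_l$ computed under $P_s$. By (19), these derivatives converge uniformly in $s$. We may therefore differentiate the limit, which gives $E[\zeta h]$ at $s=0$. So $\zeta$ is the efficient influence function, and the expansion is the usual criterion for efficiency [van der Vaart (1998), Lemma 25.23]. $\square$

REMARK 5.3. For general $m$, split the sample according to the binary expansion of $m$, run a tournament in each block, and average the results with weights proportional to block size. Parts (i) and (ii) remain true, with $c<1/2$. For (i), sum geometric series. For (ii), blocks smaller than $2^{-j}m$ contribute $O(2^{-j/2})$ after multiplication by $\sqrt m$. The other blocks are bounded in number, independent and asymptotically Gaussian.

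REMARK 5.4. Suppose that smoothing the data (1) produces curves $\hat Y_i$ with law $P_n\in\mathcal P$, the pairs $(Y_i,\hat Y_i)$ being i.i.d. By uniformity, (i) and (ii) hold around $\mu(P_n)$ with no relation between $m$ and $n$.

Suppose also that $\|\hat Y_1-Y_1\|\to0$ in probability, and that under $P$ every match almost surely has a unique optimal alignment. By compactness of $\mathcal U$, the map $\oplus$ is continuous at such pairs. Uniform integrability then gives $\mu_l(P_n)\to\mu_l(P)$ for each $l$, and the bias bound in (i) gives $\mu(P_n)\to\mu(P)$. We do not obtain a rate for this smoothing bias.

REMARK 5.5. Our constants deteriorate rapidly as the penalty is weakened. The theorem does not cover penalties that are flat near zero or that tend to zero with $m$. Whether Proposition 3.2 extends to curves with peaks is also left open.
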